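# A Short Convergence Proof for the Smoothed Quadratic Penalty Method in Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yang and Teo studied a quadratic penalty method for nonlinear semidefinite programs with continuously differentiable data, in which the penalty parameter $r\to+\infty$ and the smoothing parameter $\epsilon$ satisfy $r\epsilon^2\to0$. Their main theorem concerns a sequence of stationary points along which the penalty function is bounded above. It states that every limit point is feasible, and is a KKT point if the Mangasarian-Fromovitz constraint qualification holds there. We give a short, self-contained proof that treats the smoothed and unsmoothed problems together. It rests on a one-sided scalar inequality, which both bounds the multipliers and yields complementarity. A small modification weakens the parameter condition in this theorem to $r\epsilon^4\to0$, and an example shows that boundedness of $r\epsilon^4$ is not enough. We also give short proofs of their theorems on optimal values and optimal solutions, under their hypotheses.

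**Key words:** Semidefinite program, quadratic penalty, smoothing, Lagrange multiplier, convergence.

## 1 Introduction

Nonlinear semidefinite programs occur in structural design and in control, and penalty methods reduce them to unconstrained problems without requiring a feasible starting point. Huang, Yang and Teo [7] analyzed a quadratic penalty method and a smoothed variant. We regard the convergence of stationary points to KKT points ([7, Theorem 4.4], with its unsmoothed form [7, Theorem 4.3]) as their main theorem. Their proof assumes that the approximate multipliers are unbounded, normalizes them and reaches a contradiction. In the smoothed case, it splits the eigenvalues of the constraint matrices according to the rank of the limit. It then establishes complementarity twice, first for the normalized multipliers and then for the original ones.

We know of no later proof written for this smoothed penalty, but two general theories are close to it. The first is that of sequential optimality conditions. Andreani, Haeser and Viana [3] introduced an approximate KKT condition, formulated with convergent eigenvector bases, and a trace version that avoids eigenvalues. Further conditions appear in [1, 2]. To use this theory, one verifies a sequential condition for the smoothed method and then applies a separate theorem leading to the KKT condition. The second theory treats approximations of convex composite problems through epi-convergence and graphical convergence of subdifferentials (see [5, 10]). Penalty methods for convex semidefinite programs are studied in [4].

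In this paper we prove the main theorem directly. An *upper* bound on the complementarity product holds at every point, for an elementary reason (Lemma 2.2), and no lower bound is needed. The proof of Theorem 4.1 therefore needs no normalization, argument by contradiction, limits of eigenvalues or eigenvectors, convexity of matrix functions, or duality theorem.

Two ideas in the proof have clear precedents. Bounding a multiplier by pairing it with a strictly feasible point is classical in convex programming (see, e.g., [9], and [6] for the link between bounded multipliers and the Mangasarian-Fromovitz condition). We apply this device to the linearized constraint. Measuring complementarity by a trace is done in [3], and the approximate gradient projection condition treated in [2] also disregards the violated part of the constraint. These are the nearest relatives of our estimate.

Let $S_m$ denote the real symmetric matrices of order $m$, with inner product $\langle A,B\rangle=\operatorname{trace}(AB)$ and the associated norm. The symbols $A\succeq0$ and $A\succ0$ mean positive semidefinite and positive definite. For $\varphi:R\to R$, the matrix $\varphi(A)$ is obtained by applying $\varphi$ to the eigenvalues in a spectral decomposition of $A$. The problem is

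$$\text{(SDP)}\qquad \min f(x)\quad\text{s.t. } x\in R^n,\ \ g(x)\succeq0,$$

where $f:R^n\to R$ and $g:R^n\to S_m$ are of class $C^1$ and the feasible set $X_0$ is nonempty. For $r>0$ and $\epsilon\ge0$, the penalty problem is

$$(PP_r^\epsilon)\qquad \min_{x\in R^n}F(x,r,\epsilon):=f(x)+rP_\epsilon(g(x)),\qquad P_\epsilon(A):=\big\|\sqrt{A^2+\epsilon^2I}-A\big\|^2 .$$

The unsmoothed problem of [7] is the case $\epsilon=0$, which we allow throughout.

Section 2 collects the properties of $P_\epsilon$ that we need. Section 3 treats optimal values and optimal solutions. Section 4, which does not depend on Section 3, proves the main theorem and its extension. Section 5 contains concluding remarks. No result of [7] is used.

## 2 Elementary Properties of the Penalty Function

If $A,B\succeq0$, then $\langle A,B\rangle=\|A^{1/2}B^{1/2}\|^2$. Hence

$$\langle A,B\rangle\ge0,\quad\text{with equality only if } AB=0. \tag{1}$$

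Also $\|A\|\le\operatorname{trace}A$ for $A\succeq0$, since the eigenvalues are nonnegative.

For $t\in R$ and $\epsilon\ge0$, write $s=\sqrt{t^2+\epsilon^2}$. Then

$$0\le |t|-t\le s-t\le |t|-t+\epsilon. \tag{2}$$

Put

$$p_\epsilon(t)=(s-t)^2,\qquad w_\epsilon(t)=-p_\epsilon'(t)=\frac{2(s-t)^2}{s},$$

with $w_0(0)=0$. Each $p_\epsilon$ is of class $C^1$, including $p_0(t)=4\min\{t,0\}^2$, and $P_\epsilon(A)=\operatorname{trace}p_\epsilon(A)$. By (2),

$$P_\epsilon(A)\ge P_0(A)\ge0,\qquad P_0(A)=0\iff A\succeq0. \tag{3}$$

The first lemma is a standard fact about spectral functions (see [8]). We include a proof for completeness.

**Lemma 2.1.** The function $P_\epsilon$ is continuously differentiable, and $\nabla P_\epsilon(A)=-w_\epsilon(A)$.

**Proof.** For a polynomial $q$, cyclicity of the trace gives $\nabla\operatorname{trace}q(A)=q'(A)$. Given $a>0$, the Weierstrass theorem provides polynomials $q_j$ with $q_j\to p_\epsilon$ and $q_j'\to p_\epsilon'$ uniformly on $[-a,a]$. On the ball $\|A\|<a$, the functions $\operatorname{trace}q_j(A)$ and their gradients then converge uniformly to $P_\epsilon(A)$ and $p_\epsilon'(A)$, respectively. □

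The next lemma is the estimate behind the main theorem.

**Lemma 2.2.** For all $A\in S_m$ and $\epsilon\ge0$,

$$w_\epsilon(A)\succeq0\qquad\text{and}\qquad\langle w_\epsilon(A),A\rangle\le2m\epsilon^2 .$$

**Proof.** Since $w_\epsilon\ge0$, the first assertion holds, and $tw_\epsilon(t)\le0$ for $t\le0$. For $t>0$, (2) gives $tw_\epsilon(t)=2(t/s)(s-t)^2\le2\epsilon^2$. Now sum over the eigenvalues $t$ of $A$. □

## 3 Convergence of Optimal Values and Optimal Solutions

For $u\ge0$, define

$$X(u)=\{x:g(x)+uI\succeq0\},\qquad v(u)=\inf_{x\in X(u)}f(x).$$

Thus $v(0)$ is the optimal value of (SDP). Since $v$ is nonincreasing, the limit $v(0^+)=\lim_{u\to0^+}v(u)$ exists and equals $\sup_{u>0}v(u)$. Let $V(r,\epsilon)$ be the optimal value of $(PP_r^\epsilon)$.

Applying (2) to the eigenvalues of $g(x)$ gives

$$f(x)\le F(x,r,\epsilon)\le f(x)+mr(2u+\epsilon)^2\qquad\text{for } x\in X(u). \tag{4}$$

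As in [7], some results assume that there are $\bar r>0$ and $m_0\in R$ with

$$F(x,\bar r,0)\ge m_0\qquad\text{for all }x\in R^n. \tag{5}$$

If $x\notin X(u)$, then $g(x)$ has an eigenvalue below $-u$, so $P_0(g(x))\ge4u^2$. Therefore (3) and (5) imply

$$F(x,r,\epsilon)\ge m_0+4(r-\bar r)u^2\qquad\text{for } x\notin X(u),\ r\ge\bar r. \tag{6}$$

### 3.1 Optimal Values

The connection between zero duality gaps and lower semicontinuity of the perturbation function is well known (see [11]). Here we compute the limit of the penalty values, which gives both directions of [7, Theorems 3.1 and 3.4] at once.

**Theorem 3.1.** Assume (5), and let $\epsilon_r\ge0$ satisfy $r\epsilon_r^2\to0$ as $r\to+\infty$. Then $V(r,\epsilon_r)\to v(0^+)$. In particular, $V(r,\epsilon_r)\to v(0)$ if and only if $\liminf_{u\to0^+}v(u)=v(0)$.

**Proof.** By (4) and (6), for $u>0$ and $r\ge\bar r$,

$$\min\{v(u),\ m_0+4(r-\bar r)u^2\}\le V(r,\epsilon_r)\le v(0^+)+mr(2u+\epsilon_r)^2 .$$

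Taking $u=1/r$ on the right gives $\limsup V(r,\epsilon_r)\le v(0^+)$. Keeping $u$ fixed on the left gives $\liminf V(r,\epsilon_r)\ge v(u)$. Finally, let $u\to0^+$. □

### 3.2 Optimal Solutions

The next two theorems recover [7, Theorems 3.3 and 3.6] and [7, Theorems 3.2 and 3.5], respectively.

**Theorem 3.2.** Let $0<r_k\to+\infty$, $\epsilon_k\ge0$, $r_k\epsilon_k^2\to0$ and $\delta_k\to0$. If $F(x_k,r_k,\epsilon_k)\le V(r_k,\epsilon_k)+\delta_k$ for all $k$, then every limit point $\bar x$ of $\{x_k\}$ solves (SDP).

**Proof.** For each $z\in X_0$, (3) and (4) with $u=0$ give

$$f(x_k)+r_kP_0(g(x_k))\le f(z)+mr_k\epsilon_k^2+\delta_k .$$

Along a subsequence converging to $\bar x$, this yields $P_0(g(\bar x))=0$ and $f(\bar x)\le f(z)$. □

**Theorem 3.3.** Under the hypotheses of Theorem 3.1, suppose that for some $\alpha>0$ the set $\{x\in X(\alpha):f(x)\le c\}$ is bounded for every $c\in R$. Then the solution set of (SDP) is nonempty and compact. For all large $r$, the solution sets of $(PP_r^{\epsilon_r})$ are nonempty compact subsets of one bounded set, and their limit points as $r\to+\infty$ solve (SDP).

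**Proof.** Fix $z\in X_0$, and put $c=f(z)+1$ and $K=\{x\in X(\alpha):f(x)\le c\}$. The solutions of (SDP) are the minimizers of $f$ on the nonempty compact set $K\cap X_0$. For large $r$, the closed set $\{x:F(x,r,\epsilon_r)\le c\}$ contains $z$ by (4). It lies in $K$ by (6) with $u=\alpha$ and the inequality $f\le F$. The assertions now follow from continuity and Theorem 3.2. □

The boundedness hypothesis is condition (iv) of [7, Proposition 3.1]. It follows from each of the other two conditions allowed in [7, Theorems 3.2 and 3.5]. This is immediate when $f$ is level-bounded on $R^n$. When $X_0$ is compact and $X(\cdot)$ is upper semicontinuous at $0$, the set $X(\alpha)$ is itself bounded for small $\alpha>0$.

## 4 Convergence of Stationary Points

**Definition 4.1.** A feasible point $\bar x$ satisfies the *Mangasarian-Fromovitz constraint qualification* (MFCQ) if $g(\bar x)+Dg(\bar x)d\succ0$ for some $d\in R^n$.

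**Definition 4.2.** A feasible point $\bar x$ is a *KKT point* of (SDP) if some $\Omega\succeq0$ satisfies

$$Df(\bar x)h=\langle\Omega,Dg(\bar x)h\rangle\ \text{ for all }h\in R^n,\qquad \Omega g(\bar x)=0. \tag{7}$$

By Lemma 2.1 and the chain rule, $x$ is a stationary point of $(PP_r^\epsilon)$ exactly when

$$Df(x)h=\langle r\,w_\epsilon(g(x)),Dg(x)h\rangle\qquad\text{for all }h\in R^n. \tag{8}$$

### 4.1 Penalty Problems with $r\epsilon^2\to0$

We now prove the main theorem.

**Theorem 4.1** ([7, Theorems 4.3 and 4.4]). Let $0<r_k\to+\infty$, $\epsilon_k\ge0$ and $r_k\epsilon_k^2\to0$. Suppose that $F(x_k,r_k,\epsilon_k)\le M$ for some $M\in R$ and all $k$, and let $\bar x$ be a limit point of $\{x_k\}$. Then $\bar x$ is feasible. If, in addition, each $x_k$ is a stationary point of $(PP_{r_k}^{\epsilon_k})$ and MFCQ holds at $\bar x$, then $\bar x$ is a KKT point of (SDP).

**Proof.** Pass to a subsequence with $x_k\to\bar x$. By (3), $0\le P_0(g(x_k))\le(M-f(x_k))/r_k\to0$, so $g(\bar x)\succeq0$.

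Put $\Omega_k=r_kw_{\epsilon_k}(g(x_k))$. By Lemma 2.2,

$$\Omega_k\succeq0,\qquad\langle\Omega_k,g(x_k)\rangle\le2mr_k\epsilon_k^2 . \tag{9}$$

MFCQ and continuity provide $d\in R^n$ and $\delta>0$ such that $g(x_k)+Dg(x_k)d\succeq\delta I$ for large $k$. Then (1), (8) and (9) give

$$\delta\operatorname{trace}\Omega_k\le\langle\Omega_k,\ g(x_k)+Dg(x_k)d\rangle\le2mr_k\epsilon_k^2+Df(x_k)d . \tag{10}$$

The right side converges, so $\{\Omega_k\}$ is bounded and has a limit point $\Omega\succeq0$. In the limit, (8) becomes the first equation of (7), and (9) becomes $\langle\Omega,g(\bar x)\rangle\le0$. By (1), $\Omega g(\bar x)=0$. □

**Remark 4.1.** For $\epsilon>0$, equation (8) is condition (33) of [7], because $(s-t)^2/s=(2t^2+\epsilon^2)/s-2t$. For $\epsilon=0$ we have $w_0(t)=4(|t|-t)$, so condition (31) of [7], as printed, is (8) with $r/4$ in place of $r$. Theorem 4.1 covers that version too, since the bound $F\le M$ persists when $r_k$ is replaced by $r_k/4$.

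**Remark 4.2.** The trace condition of [3] asks for $\langle\Omega_k,g(x_k)\rangle\to0$. Unlike (9), this does not follow from the hypotheses of Theorem 4.1 without the constraint qualification. For example, take $n=m=1$, $f=0$ and $g(x)=-x^4\sin^2(1/x)$, with $g(0)=0$. Let $x_k$ minimize $g$ on $[1/((k+1)\pi),\,1/(k\pi)]$, and put $\epsilon_k=0$ and $r_k=g(x_k)^{-2}$. Each $x_k$ is stationary and $F(x_k,r_k,0)=4$, yet $\Omega_kg(x_k)=-8$ for all $k$. Using only the upper bound is what allows us to estimate the multipliers before establishing complementarity.

### 4.2 Penalty Problems with $r\epsilon^4\to0$

The same argument allows the smoothing parameter to decrease more slowly. The quantity $r\epsilon^4$ already appears in formula (53) of [7], although the theorem there is stated with $r\epsilon^2$.

**Theorem 4.2.** Theorem 4.1 remains true when the hypothesis $r_k\epsilon_k^2\to0$ is replaced by $r_k\epsilon_k^4\to0$.

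**Proof.** The proof of feasibility is unchanged. For $r>0$ and $\epsilon\ge0$, put $\eta=(r\epsilon^4)^{1/3}$. Then $rw_\epsilon(t)(t-\eta)\le\eta$ for all $t$. Indeed, the left side is nonpositive for $t\le\eta$, while for $t>\eta$ it is at most

$$2r(s-t)^2=\frac{2r\epsilon^4}{(s+t)^2}\le\frac{\eta^3}{2t^2}\le\eta .$$

Set $\eta_k=(r_k\epsilon_k^4)^{1/3}$ and $G_k=g(x_k)-\eta_kI$. Then $G_k\to g(\bar x)$, and summing over the eigenvalues of $g(x_k)$ gives $\langle\Omega_k,G_k\rangle\le m\eta_k$. The rest of the proof of Theorem 4.1 applies with $G_k$ in place of $g(x_k)$ and $m\eta_k$ in place of $2mr_k\epsilon_k^2$ in (9) and (10). □

**Example 4.1.** Boundedness of $r_k\epsilon_k^4$ does not suffice. Let $n=m=1$ and $f(x)=g(x)=x$, and set

$$x_k=1,\qquad \epsilon_k=\frac1k,\qquad s_k=\sqrt{1+\epsilon_k^2},\qquad r_k=\frac{s_k}{2(s_k-1)^2}.$$

Then $r_kw_{\epsilon_k}(1)=1$, so each $x_k$ is stationary. The values $F(x_k,r_k,\epsilon_k)=1+s_k/2$ are bounded, $r_k\to+\infty$, and $r_k\epsilon_k^4=s_k(s_k+1)^2/2\to2$. MFCQ holds at $\bar x=1$. However, (7) would require both $\Omega=1$ and $\Omega=0$, so $\bar x$ is not a KKT point.

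## 5 Conclusions

The stationary point theorem of Huang, Yang and Teo was derived from the scalar inequality $tw_\epsilon(t)\le2\epsilon^2$, which bounds the multipliers under MFCQ and gives complementarity in the limit. In that theorem, the condition $r\epsilon^2\to0$ can be weakened to $r\epsilon^4\to0$, but not to boundedness of $r\epsilon^4$. Their theorems on optimal values and optimal solutions were obtained, under the original hypotheses, from the two estimates (4) and (6).
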